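\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Optimal Local Recovery of Analytic Deep Networks\\ under Agnostic Corrupted Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General guarantees for robust training say that it finds an approximately stationary point of the clean loss. They leave open whether the network learns the right function. We prove that it does for every real-analytic network, of any depth and however degenerate its parameterization. The algorithm is full-batch gradient descent that drops the examples with the largest loss-layer gradients. It starts near a teacher network, or at any point from which clean gradient flow converges to the teacher. Suppose the sample is large enough and an adversary rewrites an $\epsilon$ fraction of the labels, with $\epsilon$ below a positive constant. For regression on bounded inputs, the algorithm recovers the teacher \emph{exactly} when the clean labels are noiseless. With centered noise bounded by $\sigma$ and early stopping, its prediction error is $\mathcal{O}(\sigma\epsilon+\sigma/\sqrt n)$. For multi-class classification on the sphere, with a regular decision boundary, a density bounded above and below, a squared perceptron loss and early stopping, its misclassification rate is $\mathcal{O}(\epsilon)$. The dependence on $\epsilon$ is optimal in both cases. For noiseless regression we also find the exact local breakdown point of the flow that normalizes residuals. It is $1/2$ for every analytic network when the corrupted positions are random. The constants depend on the network, teacher, input distribution and initialization, and are in general not explicit.
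\end{abstract}

\section{Introduction}
A common defense against wrong labels is to leave out, at each step, the examples that the current network fits worst \citep{kumar,han,shen}. \citet{liu} analyzed such a rule for general networks, against an adversary who may rewrite any $\epsilon$ fraction of the labels. Their algorithm, PRL(L), ranks examples by the norm of the loss-layer gradient. They showed that it estimates the clean gradient to within $\mathcal{O}(\epsilon)$ and deduced $\mathcal{O}(\epsilon)$ stationarity for the clean loss. They asked whether this bound can be improved.

The motivation for that work, and for robust gradient estimation in general \citep{prasad,sever}, is that accurate gradients should lead to the model that clean data would have produced. Stationarity implies this near a nondegenerate minimum. Networks with redundant neurons, however, have degenerate minima \citep{watanabe}, near which the clean gradient is much smaller than the prediction error. The bias permitted by the gradient bound then exceeds the gradient itself, for every $\epsilon>0$. Recovery guarantees have therefore been obtained for particular models, or under curvature conditions that such networks violate.

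This paper proves recovery for all analytic networks, with no condition on the Hessian or on the rank of the Jacobian. The labels come from a teacher that the network can represent, and the inputs have compact support. The first three results concern full-batch PRL(L), with a large enough sample and a corruption rate below a positive constant.
\begin{itemize}
\item \textbf{Regression} (Theorem~\ref{thm:reg}). Started near the teacher, the iterates converge to the teacher's function exactly if the clean labels are noiseless. With centered noise bounded by $\sigma$ and early stopping, the error is $\mathcal{O}(\sigma\epsilon+\sigma/\sqrt n)$.
\item \textbf{Classification} (Theorem~\ref{thm:cls}). Take inputs on the sphere with density bounded above and below, a regular multi-class decision boundary, and a squared perceptron loss. Started near the teacher and stopped early, the algorithm has misclassification rate $\mathcal{O}(\epsilon)$ from $\mathcal{O}(1/\epsilon)$ examples.
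\item \textbf{Distant initializations} (Corollary~\ref{cor:global}). Both statements hold from any initialization at which clean gradient flow converges to the teacher.
\item \textbf{Breakdown points} (Theorem~\ref{thm:break}). For noiseless regression, we determine exactly how much corruption the normalized-residual flow tolerates near the teacher. When positions are random and values are adversarial, the answer is $1/2$.
\end{itemize}
Matching lower bounds (Proposition~\ref{prop:lower}) answer the question of \citet{liu} in this setting. The cost of corruption in regression is $\Theta(\sigma\epsilon)$, so it is linear in $\epsilon$ for noisy labels and zero for noiseless ones.

The proofs do not compare the filtered gradient with the clean gradient near the teacher. They test it against one short direction in parameter space, along which the network changes by almost exactly its current error. Resolution of singularities shows that this direction always exists. It does not depend on the labels, so one direction serves for all corruptions.

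The rates do not depend on the architecture, but the constants do. Except in the examples of Section~\ref{sec:examples}, we give no explicit value for them. In particular, we claim no running time polynomial in the size of the network, and the sample must be large relative to the network.

\section{Background}
Robust gradient estimation \citep{prasad,sever,liu} treats corruption as a bounded bias in gradient descent. For semialgebraic objectives, \citet{bolte} show that a bias $\epsilon$ confines the iterates to within a power of $\epsilon$ of the critical set. The power depends on the geometry of the objective.

Stronger conclusions are known for shallow models. Trimming recovers linear and generalized linear models \citep{bhatia,shen,adks}, and \citet{haddock} study quantile-based filtering in stochastic gradient descent. Absolute-loss regression with Gaussian design has breakdown point about $0.239$ \citep{dwork,karmalkar}. With random corrupted positions, linear and ReLU regression tolerate any rate below $1/2$ under anti-concentration assumptions \citep{dpt}. \citet{das} recover single-index models whose population Hessian is positive definite at the truth. In classification, localization gives error $\mathcal{O}(\epsilon)$ for halfspaces \citep{abl,dktz}, and \citet{dim} study multi-class linear classifiers. For networks, \citet{ghosh} and \citet{majumdar} analyze the breakdown and consistency of divergence-based estimators.

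The closest work in technique is that of \citet{diaz}. They assume that the residual is aligned with the leading singular space of the Jacobian, and derive linear convergence of a preconditioned method. They verify the assumption for squared variables and for matrix and tensor factorizations. Our Theorem~\ref{thm:align} shows that a H\"older version of alignment holds for every analytic model. Its proof uses the standard form of \citet{watanabe} and resembles the derivation of {\L}ojasiewicz inequalities by resolution \citep{feehan}. Our convergence argument adapts the usual finite-length argument \citep{absil}.

\section{Methodology}
Let $f:\R^p\times\R^d\to\R^q$ be a network. Write $f_\theta=f(\cdot,\theta)$, and let $W_\theta(x)\in\R^{q\times d}$ be its Jacobian in $\theta$. The teacher is $f^*=f_{\theta^*}$, and $h_\theta=f_\theta-f^*$ is the error.

\begin{assumption}[Analytic network]\label{asm:an}
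The map $f$ is real analytic, the input distribution $P$ has compact support $X$, and $h_\theta$ is nonzero on $X$ for some $\theta$.
\end{assumption}
This assumption holds throughout. It allows any finite composition of affine maps, products, tanh, sigmoid, softplus, GELU, softmax attention, and layer normalization with a positive stabilizer.

The clean sample $(x_i,y_i)_{i\le n}$ is i.i.d.\ with $x_i\sim P$. An adversary sees it, selects a set $S$ with $|S|\le\epsilon n$, and reports labels $\tilde y_i$ that equal $y_i$ outside $S$. The labels in $S$ are arbitrary, and in regression they may be unbounded. We ask: \emph{if training on clean labels would find the teacher, does filtered training on the corrupted labels find it too?}

Regression and classification share the loss
\[
\ell(z,y)=\tfrac12\dist(z,\mathcal C_y)^2,\qquad
\mathcal C_y=\begin{cases}\{y\}&\text{in regression},\\ \{z:\ z_y\ge z_k\text{ for all }k\}&\text{in classification}.\end{cases}
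\]
These are the squared error and a multi-class squared perceptron loss. The loss-layer gradient is $\alpha(z,y)=z-\Pi_{\mathcal C_y}z$, where $\Pi$ denotes projection. It is $1$-Lipschitz in $z$, and $\ell=\frac12\norm{\alpha}^2$. Ranking by gradient norm and ranking by loss therefore agree.

\begin{algorithm}[h]
\small
\textbf{input:} corrupted sample, $\theta_0$, step size $\eta$, drop rate $\tau\in[\epsilon,1/2]$ with $\tau n$ an integer\;
\For{$t=0,1,2,\dots$}{
$\alpha_i\leftarrow\alpha(f_{\theta_t}(x_i),\tilde y_i)$ for all $i$\;
$N\leftarrow$ the $(1-\tau)n$ indices with smallest $\norm{\alpha_i}$, ties broken arbitrarily\;
$\hat\mu\leftarrow\frac1n\sum_{i\in N}W_{\theta_t}(x_i)^\top\alpha_i$\;
$\theta_{t+1}\leftarrow\theta_t-\eta\hat\mu$\;}
\caption{PRL(L) of \citet{liu}, with the whole sample as the batch}\label{alg}
\end{algorithm}

We write $\beta\in(0,1)$ for the failure probability and $\nu=\sqrt{\log(2/\beta)/n}$. Positive constants $r,c,C$ may depend on $f,P,\theta^*$ and on quantities declared fixed. Otherwise they do not depend on $n,\beta,\epsilon,\tau,\eta$, and they never depend on the corrupted labels.

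\subsection{The Limit of Biased-Gradient Analysis}
The gradient error bound of \citet{liu} is $4\epsilon k\max_i\norm{W_\theta(x_i)}_{op}$, where $k$ is the largest norm of a clean loss-layer gradient. Since $k$ vanishes at a noiseless teacher, one might expect this bound to imply exact recovery. It does not.

\begin{proposition}[Error Floor of Gradient Oracles]\label{prop:oracle}
Let $f(x,\theta)=\theta_1+\theta_2^3x$ with $x$ uniform on $\{\pm1\}$, so that $\norm{W_\theta}_{op}\ge1$. Suppose an algorithm sees only an oracle that returns the clean squared-loss gradient with error at most $\epsilon k(\theta)$, where $k(\theta)=\max_x|h_\theta(x)|$. For some teacher and oracle, its prediction error is at least $\frac12(\epsilon/3)^{3/2}$ with probability at least $1/2$, whatever the number of queries.
\end{proposition}

The same example suggests another approach. With teacher $0$ and $\theta_1=0$, the error has size $|\theta_2|^3$ while the clean gradient has size $3|\theta_2|^5$. Yet the short vector $v=(\theta_1,\theta_2/3)$ satisfies $W_\theta v=h_\theta$. Hence
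\[
\ip{\hat\mu}{v}=\frac1n\sum_{i\in N}\ip{\alpha_i}{h_\theta(x_i)},
\]
and the degenerate Jacobian has disappeared from the right-hand side.

\subsection{Residuals of Analytic Networks}
An approximate version of this identity holds for every analytic family. All proofs are in the Appendix.

\begin{theorem}[Alignment]\label{thm:align}
Let $Q$ be a probability measure with full support on a compact metric space $Z$. Let $\theta\mapsto b_\theta\in C(Z,\R^q)$ be analytic near $\theta^*$, with $b_{\theta^*}=0$, and put $\rho(\theta)=\norm{b_\theta}_{L^2(Q)}$. There are a closed ball $\Theta$ centered at $\theta^*$, constants $K\ge1$ and $\gamma\in(0,1/2)$, and a set $\mathcal A\subset C(Z,\R^q)$ with the following properties. The set $\mathcal A$ is a finite union of Lipschitz images of cubes, and its members have sup norm at most $K$. For each $\theta\in\Theta$ with $\rho=\rho(\theta)>0$, there is $v\in\R^d$ such that
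\begin{equation}\label{eq:align}
\norm v\le K\rho^{\gamma},\qquad \norm{Db_\theta[v]-b_\theta}_\infty\le K\rho^{1+\gamma},\qquad \frac{b_\theta}{\rho},\ \frac{Db_\theta[v]}{\rho}\in\mathcal A .
\end{equation}
\end{theorem}
Here analytic means that the Taylor series converges absolutely in sup norm. By compactness of $X$, Assumption~\ref{asm:an} gives this for $\theta\mapsto h_\theta|_X$.

The second ingredient is that Algorithm~\ref{alg} decreases the trimmed loss
\[
\Phi(\theta)=\min_{|N|=(1-\tau)n}\Phi_N(\theta),\qquad \Phi_N(\theta)=\frac1n\sum_{i\in N}\ell(f_\theta(x_i),\tilde y_i).
\]
Split the retained set into $G=N\setminus S$ and $A=N\cap S$. The complement of $G$ has at most $2\tau n$ elements. The next lemma collects standard facts about trimming \citep{bhatia,shen,liu}.

\begin{lemma}[One Filtered Step]\label{lem:step}
Uniformly for $\theta$ in a fixed bounded set, and for bounded clean labels:
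\begin{enumerate}
\item[(a)] There is a set $D$ of dropped clean indices with $|D|=|A|$ and $\norm{\alpha_i}\le\norm{\alpha_j}$ for all $i\in A$, $j\in D$. In particular, no retained $\norm{\alpha_i}$ exceeds the largest clean one.
\item[(b)] $\norm{\hat\mu}\le C$, and $\hat\mu$ is within $C\tau$ of the average gradient of the clean sample.
\item[(c)] If $\eta\le c$, then $\Phi(\theta-\eta\hat\mu)\le\Phi(\theta)-\frac\eta2\norm{\hat\mu}^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Descent to a Floor]\label{lem:descent}
Fix $m\in\{2,3\}$, $\gamma\in(0,1/2)$, $c_0>0$, $C_0\ge1$ and a ball $\Theta$ centered at $\theta^*$. Let $\delta\ge0$, let $E$ differ from $\Phi$ by a constant, and let $0\le\rho(\theta)\le C_0\norm{\theta-\theta^*}$. Suppose that on $\Theta$, for every way of breaking ties,
\begin{equation}\label{eq:hyp}
c_0\rho^m\le E\le C_0(\rho^m+\delta^m),\qquad\text{and}\qquad \norm{\hat\mu}\ge c_0\rho^{m-\gamma}\ \text{ whenever }\rho>C_0\delta .
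\end{equation}
If $\norm{\theta_0-\theta^*}\le r$ and $\eta,\delta\le c$, then for all $t$ with $\eta t\delta^m\le c$,
\[
\theta_t\in\Theta,\qquad \rho(\theta_t)\le C\big(\delta+(1+\eta t)^{-1/(m-2\gamma)}\big).
\]
If $\delta=0$, the iterates converge.
\end{lemma}

It remains to prove \eqref{eq:hyp} with constants that the adversary cannot affect.

\subsection{Recovery for Regression}
\begin{assumption}[Bounded noise]\label{asm:noise}
The clean labels are $y=f^*(x)+\xi$ with $\norm\xi\le\sigma\le\bar\sigma$, where $\bar\sigma$ is fixed. We write $\zeta=\norm{\E[\xi\mid x]}_{L^2(P)}$, which is zero for centered noise.
\end{assumption}

The tolerable corruption rate depends on how much of the error $h_\theta$ can be concentrated on a small set.

\begin{definition}[Concentration profile]
Let $\mathcal T$ be the set of uniform limits on $X$ of $h_\theta/\norm{h_\theta}_{L^2(P)}$ along sequences $\theta\to\theta^*$. For $j\in\{1,2\}$ and $t\in[0,1]$, define
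\[
\omega_j(t)=\sup_{a\in\mathcal T}\ \sup_{0\le\chi\le1,\ \E\chi\le t}\frac{\E[\chi(x)\norm{a(x)}^j]}{\E\norm{a(x)}^j}.
\]
\end{definition}
By Theorem~\ref{thm:align}, $\mathcal T$ is nonempty and compact. Its members satisfy $\norm a_\infty\le K$ and $\E\norm a^2=1$, so $\E\norm a\ge1/K$. Therefore $t\le\omega_j(t)\le K^2t$, and every analytic network admits a positive $\tau_0$ in the next theorem.

\begin{theorem}[Robust Regression]\label{thm:reg}
Under Assumption~\ref{asm:noise}, fix $\tau_0\in(0,1/2]$ with $\omega_2(2\tau_0)<2/3$. Put $\delta=\zeta+\sigma(\tau+\nu)$. There are $r,c,C>0$ and $\gamma\in(0,1/2)$ such that the following holds with probability at least $1-\beta$ whenever $\epsilon\le\tau\le\tau_0$ and $\eta,\nu,\delta\le c$. For every corruption and every $\theta_0$ within distance $r$ of $\theta^*$,
\[
\sup_{x\in X}\norm{f_{\theta_t}(x)-f^*(x)}\le C\big(\delta+(1+\eta t)^{-1/(2-2\gamma)}\big)\qquad\text{for all $t$ with }\eta t\delta^2\le c .
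\]
If $\sigma=0$, the iterates converge to a parameter $\theta_\infty$ with $f_{\theta_\infty}=f^*$ on $X$.
\end{theorem}

\begin{remark}
For $\delta>0$, any stopping time with $\delta^{-(2-2\gamma)}\le\eta t\le c\delta^{-2}$ gives error $\mathcal{O}(\delta)$. With centered noise and $\tau=\lceil\epsilon n\rceil/n$, this is $\mathcal{O}(\sigma\epsilon+\sigma\nu)$. The degeneracy exponent $\gamma$ affects the number of steps and has no effect on this rate. In the noiseless case, overestimating $\epsilon$ up to $\tau_0$ costs no accuracy.
\end{remark}

\subsection{Extension to Multi-Class Classification}
Hard labels determine only the decision boundary, so the logits cannot be recovered. We apply Theorem~\ref{thm:align} to the logit differences \emph{restricted to the teacher's boundary}. The resulting direction $v$ corrects the boundary, but far from it $W_\theta v$ can be much larger than the boundary error. The filter deals with this: a corrupted example that survives it, and has a nonzero gradient, must lie near the boundary.

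\begin{assumption}[Regular boundary]\label{asm:bd}
$P$ has a density on the unit sphere of $\R^p$, $p\ge2$, that is bounded above and away from zero. The clean label is $y(x)=\arg\max_kf^*_k(x)$, and at least two classes occur. Wherever classes $k_0,\dots,k_s$ tie for the maximum, the spherical gradients of $f^*_{k_1}-f^*_{k_0},\dots,f^*_{k_s}-f^*_{k_0}$ are linearly independent.
\end{assumption}
The independence condition concerns derivatives in $x$ and places no restriction on the parameterization. By Sard's theorem, it holds after almost every shift of the output biases. Let $\err(\theta)$ be the probability that $y(x)$ is not the unique largest coordinate of $f_\theta(x)$.

\begin{theorem}[Robust Classification]\label{thm:cls}
Under Assumption~\ref{asm:bd}, there are $r,c,C>0$ and $\gamma\in(0,1/2)$ such that the following holds with probability at least $1-\beta$ whenever $\epsilon\le\tau\le c$, $\eta\le c$ and $n\tau\ge C\log(2/\beta)$. For every corruption and every $\theta_0$ within distance $r$ of $\theta^*$,
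\[
\err(\theta_t)\le C\big(\tau+(1+\eta t)^{-1/(3-2\gamma)}\big)\qquad\text{for all $t$ with }\eta t\tau^3\le c .
\]
\end{theorem}

\begin{remark}
Taking $\tau$ of order $\epsilon$ gives error $\mathcal{O}(\epsilon)$ from $\mathcal{O}(\log(2/\beta)/\epsilon)$ examples, in $\mathcal{O}(\epsilon^{-3+2\gamma})$ steps of constant size. The theorem also covers i.i.d.\ labels from any conditional law that disagrees with the teacher with probability at most $\tau/2$, since a Chernoff bound then limits the number of disagreements to $\tau n$.
\end{remark}

\subsection{Distant Initializations and Lower Bounds}
Let $F(\theta)$ be the population loss with the teacher's noiseless labels. The \emph{clean flow} is $\dot\theta=-\nabla F(\theta)$.

\begin{corollary}[From Clean Training to Robust Training]\label{cor:global}
Fix any $\theta_0$ from which the clean flow converges to $\theta^*$. Then the conclusions of Theorems~\ref{thm:reg} and~\ref{thm:cls} hold for this $\theta_0$, under their other hypotheses and $\tau\le c$. The constants $c,C$ now depend also on $\theta_0$.
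\end{corollary}
The parameter $\theta^*$ need not be the one that generated the data. Any limit of the clean flow that produces the same labels can be used, provided that in classification it satisfies Assumption~\ref{asm:bd}.

The usual two-point argument shows that the dependence on $\epsilon$ is optimal.

\begin{proposition}[Lower Bounds]\label{prop:lower}
Fix a neighborhood of $\theta^*$ and let $0<\epsilon\le c$. In regression, for each $\sigma\in(0,\bar\sigma]$ there are a centered noise law bounded by $\sigma$ and a second teacher in this neighborhood with the following property. For every learner and every $n$, one of the two teachers and some adversary force $L^2(P)$ error at least $c\sigma\epsilon$ with probability at least $3/8$. Under Assumption~\ref{asm:bd}, if the network has free output biases, the same holds in classification with misclassification rate $c\epsilon$.
\end{proposition}
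For the network $f_\theta\equiv\theta$, the prediction error equals $\norm{\nabla F}$. So with noisy labels, linear dependence on $\epsilon$ is also unavoidable for stationarity of the clean population loss.

\subsection{Normalizing the Residuals: Exact Breakdown Points}
The condition on $\tau_0$ in Theorem~\ref{thm:reg} is only sufficient. An exact threshold is available if each loss-layer gradient is rescaled to unit length and none is dropped. In continuous time, this is the subgradient flow
\begin{equation}\label{eq:flow}
\dot\theta\in-\partial\Psi(\theta),\qquad \Psi(\theta)=\frac1n\sum_{i=1}^n\norm{f_\theta(x_i)-\tilde y_i}.
\end{equation}

\begin{theorem}[Local Breakdown Points]\label{thm:break}
Consider regression with $\sigma=0$, and fix $\epsilon\in(0,1)$. The equation $\omega_1(\epsilon^*)=1/2$ has a unique solution $\epsilon^*\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $\epsilon<\epsilon^*$ and $\nu\le c$, then with probability at least $1-\beta$, for every corruption, every solution of \eqref{eq:flow} started within distance $r$ of $\theta^*$ converges to a parameter that computes $f^*$ on $X$.
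\item[(b)] If $\epsilon>\epsilon^*$, then every neighborhood of $\theta^*$ contains a point $\theta_0$ for which this fails. With probability tending to one as $n\to\infty$, some corruption keeps $\sup_X\norm{h_\theta}$ bounded away from zero along the flow from $\theta_0$.
\item[(c)] Suppose instead that each index enters $S$ with probability $\epsilon$, independently of everything else, and that the adversary then chooses the labels in $S$. The conclusion of (a) holds for every $\epsilon<1/2$ and $\nu\le c$.
\end{enumerate}
\end{theorem}
No learner can extend (c) to $\epsilon=1/2$. If two teachers each label a random half of the sample, the data do not reveal which one is the adversary's.

\subsection{Comparison against Other Robust Learning Guarantees}
For general nonconvex models, \citet{sever} and \citet{liu} bound the norm of the clean gradient. Our theorems bound the test error, at the price of assuming analyticity, a teacher and a suitable initialization. Proposition~\ref{prop:oracle} shows that exact recovery cannot be deduced from the gradient error bound alone.

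The results for linear models, single-index models and halfspaces have explicit dependence on the dimension. Several of them also supply the initialization or allow corrupted inputs, and we do not improve them in these respects. Our contribution is that exact recovery and error linear in $\epsilon$ extend, locally, to all analytic architectures and to curved multi-class boundaries. A filter that never computes a per-example gradient attains both.

\section{Examples}\label{sec:examples}
The first three examples concern the local tolerance in noiseless regression.

\paragraph{Polynomial networks.} Let $P$ be uniform on $\{\pm1\}^p$, and let each $f_\theta$ have degree at most $s$ in $x$. Bonami's lemma \citep{odonnell} gives $\E a_j^4\le9^s(\E a_j^2)^2$ for each output coordinate. By Minkowski's inequality, $\E\norm a^4\le9^s$ for $a\in\mathcal T$, so $\omega_2(t)\le3^s\sqrt t$ by Cauchy--Schwarz. Theorem~\ref{thm:reg} thus applies with $\tau_0=9^{-s-1}$, whatever the widths and the dimensions $p,q,d$.

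\paragraph{Factorized linear models.} Let $f(x,\theta)=\ip{x}{U(\theta)}$ with $U$ analytic and $x$ uniform on the sphere. This covers scalar-output deep linear networks, and matrix or tensor sensing in any factorized format with any excess rank. Every member of $\mathcal T$ is linear, so $\epsilon^*$ does not depend on $U$ or $\theta^*$. As $p\to\infty$, it tends to $\Pr(|\mathcal N(0,1)|>\sqrt{2\ln2})\approx0.239$, the threshold of \citet{dwork} for the convex problem.

\paragraph{Redundant neurons.} Let $f(x,\theta)=\sum_{j=1}^Mc_j\tanh(w_jx+b_j)$ with $x$ uniform on $[0,1]$. At $\theta^*$ take $c_j=w_j=0$ and $b_j=b$, where $\tanh^{(M-1)}(b)\ne0$. Finite differences in $w$ show that $\mathcal T$ contains a multiple of $x^{M-1}$. Hence $\epsilon^*\le1-2^{-1/M}\le(\ln2)/M$. Extra width lowers the tolerance to chosen positions, while the tolerance to random positions remains $1/2$.

\paragraph{Failure without analyticity.} For $x$ uniform on $[0,1]$, the ReLU teachers $(x-1)_+$ and $(x-1+\epsilon/4)_+$ differ on a set of probability $\epsilon/4$. The argument of Proposition~\ref{prop:lower} shows that no learner can guarantee exact recovery of both, for any $\epsilon>0$.

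\section{Conclusion}
For analytic networks, filtering by the loss-layer gradient recovers a teacher that clean gradient flow would find, provided the sample is large and the corruption rate is below a problem-dependent constant. The error is optimal in the corruption rate and is zero in noiseless regression, even at degenerate minima. Two questions remain. The first is to bound the constants effectively for standard activations. The second is to cover small mini-batches and multi-class cross-entropy, where a filtered step need not decrease the trimmed loss.

\section{Appendix}
Throughout, $R\le1$ is the radius of $\Theta$. Shrinking $R$ preserves all earlier bounds with the same constants. We use the following consequence of Dudley's entropy bound and the bounded differences inequality \citep{wainwright}.

\medskip\noindent\textbf{Fact (U).} \emph{Let a family of real functions be indexed by a fixed finite union of cubes, bounded by $B$, and $B$-Lipschitz in the index. With probability at least $1-\beta$, all their averages over $n$ i.i.d.\ points are within $CB\nu$ of their expectations.}

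\medskip\noindent Each proof applies (U) a bounded number of times, so the union bound changes only $C$.

\subsection{Proof of Proposition~\ref{prop:oracle}}
For the teacher $x\mapsto ax$, the clean gradient is $(\theta_1,\,3\theta_2^2(\theta_2^3-a))$ and the largest residual is $k_a=|\theta_1|+|\theta_2^3-a|$. Compare $a=0$ with $a=a_0:=(\epsilon/3)^{3/2}$. The two gradients are at distance
\[
3a_0\theta_2^2=\epsilon a_0^{1/3}\theta_2^2\le\epsilon\max\{|\theta_2|^3,a_0\}\le\epsilon k_0+\epsilon k_{a_0}.
\]
So at every $\theta$, some point on the segment between them is a valid answer for both teachers. With this oracle the output has the same law in both cases, and the teachers are at distance $a_0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:align}}
The function $\rho^2$ is analytic. If it vanishes near $\theta^*$, there is nothing to prove. Otherwise we use resolution of singularities \citep{hironaka}, in the form stated by \citet{atiyah}. There are a neighborhood $U$ of $\theta^*$, a $d$-dimensional analytic manifold $\mathcal M$, and a proper analytic map $\pi:\mathcal M\to U$ that is an isomorphism over $\{\rho\ne0\}$. Each point of $\mathcal M$ is the origin of a chart in which $\rho^2\circ\pi$ is a monomial times a nonvanishing analytic function. Since $\rho^2\ge0$, in such a chart
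\[
\rho(\pi(w))^2=w^{2\kappa}\psi(w),\qquad\psi>0,
\]
for some multi-index $\kappa$.

Take a closed ball $\Theta\subset U$. The compact set $\pi^{-1}(\Theta)$ is covered by finitely many closed cubes centered at the origins of such charts. Choose the cubes so small that $|w_j|\le1$ and that the series $b_{\pi(w)}=\sum_\iota c_\iota w^\iota$ converges absolutely, in sup norm, on a larger cube.

\emph{Factorization.} For $g\in L^2(Q)$, the scalar analytic function $\ip{g}{b_{\pi(w)}}$ is $\mathcal{O}(|w^\kappa|)$. It therefore vanishes to order at least $\kappa_j$ on $\{w_j=0\}$. So $\ip{g}{c_\iota}=0$ whenever $\iota_j<\kappa_j$ for some $j$. Since $g$ is arbitrary and $Q$ has full support, these coefficients $c_\iota$ are zero. Thus
\[
b_{\pi(w)}=w^\kappa a(w),
\]
where $a$ is analytic with values in $C(Z,\R^q)$. Also $\norm{a(w)}_{L^2}=\sqrt{\psi(w)}$, which is bounded below on the cube.

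\emph{The direction.} Let $\theta=\pi(w)$ with $\rho=\rho(\theta)>0$. If $\kappa=0$, then $\rho$ is bounded below on the cube, and $v=0$ works for large $K$. Otherwise choose $j$ minimizing $|w_j|$ among the indices with $\kappa_j>0$. Then $|w_j|^{|\kappa|}\le|w^\kappa|\le C\rho$. Set
\[
v=\frac{w_j}{\kappa_j}\,\partial_j\pi(w).
\]
By the chain rule,
\[
Db_\theta[v]=\frac{w_j}{\kappa_j}\,\partial_j\big(w^\kappa a(w)\big)=b_\theta+w^\kappa\,\frac{w_j}{\kappa_j}\,\partial_ja(w).
\]
Hence $\norm v\le C|w_j|$ and $\norm{Db_\theta[v]-b_\theta}_\infty\le C\rho|w_j|$. These are the first two bounds in \eqref{eq:align}, with $\gamma$ the minimum of $1/3$ and the finitely many numbers $1/|\kappa|$.

Finally, let $\mathcal A$ consist of $0$ and the images of the cubes under the maps
\[
\pm\frac{a}{\sqrt\psi}\qquad\text{and}\qquad\pm\frac{a+(w_j/\kappa_j)\,\partial_ja}{\sqrt\psi}\quad(\kappa_j>0).
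\]
These maps are analytic on neighborhoods of the cubes, so they are bounded and Lipschitz there. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:step}}
The number of dropped clean indices is $\tau n-|S\setminus N|\ge|S|-|S\setminus N|=|A|$. Any $|A|$ of them form a valid $D$, which proves (a).

Clean loss-layer gradients and Jacobians are bounded on bounded sets of parameters. By (a), the retained loss-layer gradients are bounded too. The sum defining $\hat\mu$ agrees with the clean sum on $G$, and $|G^c|\le2\tau n$. This proves (b).

For (c), hold $N$ fixed. The vectors $\alpha_i$, $i\in N$, are Lipschitz in the parameter, so they stay bounded on the unit ball around $\theta$. On that ball $\nabla\Phi_N$ is therefore $L$-Lipschitz, with $L$ independent of the corruption. If $\eta\le1/L$ and $\eta\norm{\hat\mu}\le1$, then
\[
\Phi(\theta-\eta\hat\mu)\le\Phi_N(\theta-\eta\hat\mu)\le\Phi_N(\theta)-\tfrac\eta2\norm{\hat\mu}^2=\Phi(\theta)-\tfrac\eta2\norm{\hat\mu}^2.\tag*{$\square$}
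\]

\subsection{Proof of Lemma~\ref{lem:descent}}
Put $\bar E=C_0(C_0^m+1)\delta^m$. If $E>\bar E$ at a point of $\Theta$, then $\rho>C_0\delta$ and $E\le2C_0\rho^m$. Hence
\begin{equation}\label{eq:kl}
\norm{\hat\mu}\ge c_1E^{1-\gamma/m}.
\end{equation}
Take $\eta$ small enough that Lemma~\ref{lem:step}(c) applies and that steps from $\Theta$ have length at most $R/2$.

Suppose $\theta_0,\dots,\theta_{t-1}$ lie within $R/2$ of $\theta^*$. Then $\theta_t\in\Theta$, and the values $E_s=E(\theta_s)$, $s\le t$, are nonnegative and nonincreasing. At a step with $E_s>\bar E$, concavity and \eqref{eq:kl} give
\[
E_s^{\gamma/m}-E_{s+1}^{\gamma/m}\ge\frac\gamma mE_s^{\gamma/m-1}\cdot\frac\eta2\norm{\hat\mu_s}^2\ge c_2\,\eta\norm{\hat\mu_s}.
\]
The other steps form a final segment, on which $\sum\eta\norm{\hat\mu_s}^2\le2\bar E$. Telescoping on the first segment and Cauchy--Schwarz on the second give
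\[
\sum_{s<t}\norm{\theta_{s+1}-\theta_s}\le c_2^{-1}E_0^{\gamma/m}+\sqrt{2\bar E\eta t}.
\]
Since $E_0\le C(r^m+\delta^m)$, this is at most $R/4$ when $r$, $\delta$ and $\eta t\delta^m$ are small. With $r\le R/4$, the point $\theta_t$ also lies within $R/2$ of $\theta^*$, which completes the induction. If $\delta=0$, the total length is finite, so the iterates converge.

For the rate, let $e=1-2\gamma/m\in(0,1)$. If $E_t>\bar E$, then \eqref{eq:kl} gives $E_{s+1}\le E_s-\frac12c_1^2\eta E_s^{1+e}$ for all $s<t$. By convexity, $E_{s+1}^{-e}\ge E_s^{-e}+\frac12ec_1^2\eta$. Therefore $E_t\le\max\{\bar E,\,C(1+\eta t)^{-1/e}\}$, and $c_0\rho^m\le E$ finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:reg}}
Apply Theorem~\ref{thm:align} with $Z=X$, $Q=P$ and $b_\theta=h_\theta$. If $\rho(\theta)=0$, then $\Phi(\theta)=\Phi(\theta^*)$, and the bounds on $\Phi$ below are trivial. So let $\rho>0$. Write
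\[
h_i=h_\theta(x_i),\qquad u_i=W_\theta(x_i)v,\qquad \norm h_I^2=\frac1n\sum_{i\in I}\norm{h_i}^2 .
\]
By \eqref{eq:align}, $\norm{h_i},\norm{u_i}\le K\rho$ and $\norm{u_i-h_i}\le K\rho^{1+\gamma}$.

\emph{Step 1: an event that depends only on the clean sample.} For a bounded function $g\ge0$,
\begin{equation}\label{eq:top}
\sup_{0\le\chi\le1,\ \E\chi\le t}\E[\chi g]=\min_{0\le\lambda\le\norm g_\infty}\big\{\lambda t+\E(g-\lambda)_+\big\}.
\end{equation}
This holds for $P$ and for the empirical measure, and it is $1$-Lipschitz in $g$ for the sup norm. Since $\mathcal A$ is compact, the distance from $h_\theta/\rho$ to $\mathcal T$ tends to zero uniformly on $\Theta$ as $R\to0$. Apply (U) to the functions $(\norm a^2-\lambda)_+$ with $a\in\mathcal A$ and $0\le\lambda\le K^2$. Since $\omega_2(2\tau_0)<2/3$, there is $c_1>0$ such that, for small $R$ and $\nu$,
\begin{equation}\label{eq:spread}
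\norm h_{[n]}^2-\tfrac32\norm h_I^2\ge c_1\rho^2\qquad\text{for all }\theta\in\Theta,\ |I|\le2\tau_0n .
\end{equation}
Next apply (U) to the functions $\ip{\xi}{a(x)}$, $a\in\mathcal A$, whose expectations are at most $K\zeta$ in absolute value. Deleting $2\tau n$ terms changes such an average by at most $2K\sigma\tau$. Thus
\begin{equation}\label{eq:noise}
\Big|\frac1n\sum_{i\in I}\ip{\xi_i}{h_i}\Big|+\Big|\frac1n\sum_{i\in I}\ip{\xi_i}{u_i}\Big|\le C\delta\rho\qquad\text{for all }\theta\in\Theta,\ |I^c|\le2\tau n .
\end{equation}
The rest of the proof is deterministic on this event.

\emph{Step 2: the filtered gradient.} On $G$ we have $\alpha_i=h_i-\xi_i$. Pair each $i\in A$ with a distinct $i'\in D$. Lemma~\ref{lem:step}(a) gives $\norm{\alpha_i}\le\norm{h_{i'}}+\sigma$. By \eqref{eq:noise} and Cauchy--Schwarz,
\begin{align*}
\ip{\hat\mu}{v}&=\frac1n\sum_{i\in G}\ip{h_i-\xi_i}{u_i}+\frac1n\sum_{i\in A}\ip{\alpha_i}{u_i}\\
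&\ge\norm h_G^2-\norm h_D\norm h_A-C\rho^{2+\gamma}-C\delta\rho .
\end{align*}
The sets $A$ and $D$ are disjoint subsets of $G^c$, so $\norm h_D\norm h_A\le\frac12\norm h_{G^c}^2$. By \eqref{eq:spread} with $I=G^c$, the first two terms total at least $c_1\rho^2$. For small $R$ and $\rho>C_0\delta$ with $C_0$ large, we get $\ip{\hat\mu}{v}\ge c_1\rho^2/2$. Dividing by $\norm v\le K\rho^\gamma$ gives $\norm{\hat\mu}\ge c\rho^{2-\gamma}$.

\emph{Step 3: the trimmed loss.} Let $\alpha_i^*=f^*(x_i)-\tilde y_i$, and let $N^*$ be a retained set at $\theta^*$. By Lemma~\ref{lem:step}(a), $\norm{\alpha_i^*}\le\sigma$ on $N^*$. Using \eqref{eq:noise} on $N^*\setminus S$,
\[
\Phi(\theta)-\Phi(\theta^*)\le\frac1n\sum_{i\in N^*}\Big(\ip{\alpha_i^*}{h_i}+\tfrac12\norm{h_i}^2\Big)\le C\delta\rho+C\rho^2 .
\]
For the reverse bound, start from the set $N$ retained at $\theta$, and replace $i\in A$ by $i'$ whenever $\norm{\alpha_i^*}>\sigma$. The resulting set has the same size, so
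\[
\Phi(\theta^*)\le\frac1{2n}\sum_{i\in G}\norm{\xi_i}^2+\frac1{2n}\sum_{i\in A}\min\{\norm{\alpha_i^*},\sigma\}^2 .
\]
The map $z\mapsto\min\{\norm z,\sigma\}^2$ is $2\sigma$-Lipschitz, and $\alpha_i=\alpha_i^*+h_i$. Hence $\norm{\alpha_i}^2\ge\min\{\norm{\alpha_i^*},\sigma\}^2-2\sigma\norm{h_i}$. Together with \eqref{eq:spread} and \eqref{eq:noise}, this gives
\[
\Phi(\theta)-\Phi(\theta^*)\ge\tfrac12\norm h_G^2-C\delta\rho\ge\tfrac12c_1\rho^2-C\delta\rho .
\]

So $E=\Phi-\Phi(\theta^*)+C'\delta^2$ satisfies \eqref{eq:hyp} with $m=2$ when $C'$ is large. The theorem follows from Lemma~\ref{lem:descent} and $\norm{h_\theta}_\infty\le K\rho$. If $\sigma=0$, then $\zeta=\delta=0$, and the limit of the iterates has $\rho=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cls}}
In this proof the subscripts $j,k,y$ denote classes, and we omit $\theta$ from $f_\theta$ and $h_\theta$. Define the teacher's gaps, boundary faces and bands by
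\[
g_k=\max_jf_j^*-f_k^*,\qquad\Gamma_{jk}=\{g_j=g_k=0\},\qquad B_\lambda=\bigcup_{j<k}\{g_j\le\lambda,\ g_k\le\lambda\}.
\]

\emph{Step 1: the geometry of the boundary.} There is $\lambda_0>0$ such that:
\begin{enumerate}
\item[(G1)] If $j\ne k$ and $g_j(x),g_k(x)\le\lambda\le\lambda_0$, then some point of $\Gamma_{jk}$ is within $C\lambda$ of $x$.
\item[(G2)] $P(B_\lambda)\le C\lambda$ for all $\lambda\ge0$.
\item[(G3)] The points where only $j$ and $k$ are maximal are dense in $\Gamma_{jk}$.
\end{enumerate}
To see this, consider a point where $k_0,\dots,k_s$ are the maximal classes. By Assumption~\ref{asm:bd}, the differences $f^*_{k_l}-f^*_{k_0}$ are part of a coordinate system near it. All other gaps are bounded below there. For (G1), raise logits $j$ and $k$ to the maximum, which changes each coordinate by at most $\lambda$. For (G2) with small $\lambda$, the band lies in finitely many slabs of width $\mathcal{O}(\lambda)$ in these coordinates. For (G3), slightly lower the other tied logits. Finitely many relatively compact subcharts cover the sphere, which makes the constants uniform.

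\emph{Step 2: alignment on the boundary.} Let $Z$ be the disjoint union of the $\Gamma_{jk}$, $j<k$, and let $Q$ be any probability measure with full support on $Z$. Apply Theorem~\ref{thm:align} to the scalar function $b_\theta$ that equals $h_j-h_k$ on $\Gamma_{jk}$. This defines $\rho\le CR$ and, when $\rho>0$, the vector $v$. Put $u=W_\theta v$. As functions of $x$, $h$ is $CR$-Lipschitz and $u$ is $C\rho^\gamma$-Lipschitz. By (G1) and \eqref{eq:align}, whenever $g_j(x),g_k(x)\le\lambda\le\lambda_0$,
\begin{align}
|(h_j-h_k)(x)|&\le K\rho+CR\lambda,\label{eq:near}\\
|(u_j-u_k)(x)-(h_j-h_k)(x)|&\le CR^\gamma(\rho+\lambda).\label{eq:near2}
\end{align}
For small $R$, every $x$ with teacher class $y$ and every class $k$ satisfy
\begin{equation}\label{eq:margin}
f_y(x)-f_k(x)\ge\tfrac12g_k(x)-K\rho .
\end{equation}
Indeed, the left side equals $g_k+h_y-h_k$. If $g_k\le\lambda_0$, use \eqref{eq:near} with $\lambda=g_k$. Otherwise use $|h_y-h_k|\le CR\le\lambda_0/2$.

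By \eqref{eq:margin}, the network errs only inside $B_{2K\rho}$. So (G2) gives $\err(\theta)\le C\rho$.

\emph{Step 3: the filter localizes.} Let $\Delta(z,y)=\max_kz_k-z_y$. The optimality conditions for projection onto the cone $\mathcal C_y$ give
\[
\alpha(z,y)=\sum_{k\ne y}w_k(e_k-e_y),\qquad w_k\ge0,\qquad\ip\alpha z=\norm\alpha^2 .
\]
They also give $z_k-z_y=w_k+\sum_jw_j>0$ whenever $w_k>0$. It follows that $\sum_kw_k\le\norm\alpha\le\sqrt2\sum_kw_k\le\sqrt2\Delta$. Moreover $\norm\alpha\ge\Delta/\sqrt2$, because $\mathcal C_y$ lies in each halfspace $\{z_y\ge z_k\}$.

By \eqref{eq:margin}, clean examples have $\Delta\le K\rho$. By Lemma~\ref{lem:step}(a), every retained example therefore has $\norm{\alpha_i}\le\sqrt2K\rho$, and hence $\Delta(f(x_i),\tilde y_i)\le2K\rho$. So the class $\tilde y_i$, and each class with $w_k>0$, has logit within $2K\rho$ of the largest logit of $f(x_i)$. By \eqref{eq:margin}, all these classes have teacher gap at most $6K\rho$.

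We may thus apply \eqref{eq:near} and \eqref{eq:near2} with $\lambda=6K\rho$ to each term of $\ip{\alpha_i}{u(x_i)}=\sum_kw_k(u_k-u_{\tilde y_i})(x_i)$. For a clean example we also have $h_k-h_y=f_k-f_y+g_k\ge f_k-f_y$. This yields
\begin{equation}\label{eq:terms}
\begin{aligned}
\ip{\alpha_i}{u(x_i)}&\ge-C\rho^2&&(i\in A),\\
\ip{\alpha_i}{u(x_i)}&\ge\norm{\alpha_i}^2-CR^\gamma\rho\norm{\alpha_i}&&(i\in G).
\end{aligned}
\end{equation}

\emph{Step 4: many clean examples are misclassified.} Near a point where only $j<k$ are maximal, take a \emph{box}: a coordinate neighborhood $V_0\times[-\lambda_1,\lambda_1]$ whose base $V_0$ is a relatively open subset of $\Gamma_{jk}$ and whose last coordinate is $s=f_j^*-f_k^*$. In a small box, the teacher's class is $j$ for $s>0$ and $k$ for $s<0$. The point $(z,s)$ is within $C|s|$ of $z$.

The family $\mathcal A$ is compact, hence equicontinuous, and $\norm{b_\theta/\rho}_\infty\ge1$. By (G3), we can fix finitely many boxes such that, for each $\theta$ with $\rho>0$, either $b_\theta\ge\rho/2$ throughout some base or $b_\theta\le-\rho/2$ throughout some base. These boxes remain valid when $R$ shrinks.

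With probability at least $1-\beta$, the inputs have the following two properties.
\begin{itemize}
\item For all $\lambda\ge\tau$, at most $C\lambda n$ inputs lie in $B_\lambda$.
\item For each box, each sign and all $\lambda\in[\tau,\lambda_1]$, at least $c\lambda n$ inputs lie in the part of the box where $0<\pm s\le\lambda$.
\end{itemize}
By monotonicity it suffices to check $\lambda=2^l\tau$. Chernoff bounds then give total failure probability at most $C\sum_{l\ge0}\exp(-c2^l\tau n)\le\beta$.

Suppose $\rho>C_0\tau$ with $C_0$ large, and that $b_\theta\ge\rho/2$ on a base. The other sign is symmetric. At points of this box with $-\rho/8\le s<0$, the teacher's class is $k$. For small $R$,
\[
f_j-f_k\ge\rho/2-|s|-CR|s|\ge\rho/4
\]
at these points. There are at least $c\rho n$ such inputs. At least half of them belong to $G$, because $|G^c|\le2\tau n$. On the other hand, a clean example has $\alpha_i\ne0$ only inside $B_{2K\rho}$. Therefore
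\begin{equation}\label{eq:mass}
\frac1n\sum_{i\in G}\norm{\alpha_i}^2\ge c\rho^3,\qquad\frac1n\sum_{i\in G}\norm{\alpha_i}\le C\rho^2 .
\end{equation}

\emph{Step 5: conclusion.} For $\rho>C_0\tau$, summing \eqref{eq:terms} and using \eqref{eq:mass} gives
\[
\ip{\hat\mu}{v}\ge c\rho^3-CR^\gamma\rho^3-C\tau\rho^2\ge\tfrac12c\rho^3,
\]
once $R$ is small and $C_0$ is large. Hence $\norm{\hat\mu}\ge c\rho^{3-\gamma}$. In the same range, \eqref{eq:mass} gives $\Phi\ge c\rho^3$. For every $\theta\in\Theta$, retaining only clean examples shows that $\Phi\le C\rho^2(\rho+\tau)$.

So $E=\Phi+\tau^3$ satisfies \eqref{eq:hyp} with $m=3$ and $\delta=\tau$. The theorem follows from Lemma~\ref{lem:descent} and $\err\le C\rho$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:global}}
Let $\bar\theta$ be the clean flow, and choose $T$ with $\norm{\bar\theta(T)-\theta^*}\le r/2$. Take a cube containing the unit neighborhood of $\bar\theta([0,T])$. On this cube $\nabla F$ is bounded and $L$-Lipschitz. Lemma~\ref{lem:step}(b) and (U) give $\norm{\hat\mu-\nabla F}\le C(\tau+\nu+\zeta)$ there, where $\zeta=0$ in classification.

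While the iterates stay in the cube, the distance $d_t=\norm{\theta_t-\bar\theta(\eta t)}$ satisfies
\[
d_{t+1}\le(1+L\eta)d_t+C\eta(\eta+\tau+\nu+\zeta).
\]
By induction, $d_t\le Ce^{LT}(\eta+\tau+\nu+\zeta)$ for $\eta t\le T$, provided this bound is below $1$. The hypotheses make all four quantities small, since $\zeta\le\delta$ in regression and $\nu^2\le\tau/C$ in classification. For small $c$, the iterate at time $\lfloor T/\eta\rfloor$ is therefore within $r$ of $\theta^*$.

Both theorems hold simultaneously for all starting points in that ball, so they apply from this time onward. Increasing $C$ absorbs the time shift and covers the earlier iterates. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}
Suppose two teachers are at distance $2e$, and that their examples can be coupled to have the same input and different labels with probability at most $\epsilon/4$. By Markov's inequality, the two samples differ in at most $\epsilon n$ labels with probability at least $3/4$. In that case the adversary turns the first sample into the second. It leaves the second sample unchanged. No output is at distance less than $e$ from both teachers, so the two failure probabilities sum to at least $3/4$.

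In regression, let the noise be uniform on $[-\sigma/\sqrt q,\sigma/\sqrt q]^q$. Shifting it by $z$ changes it by at most $q\norm z/(2\sigma)$ in total variation. By analyticity, $\norm{h_\theta}_{L^2(P)}$ is not identically zero near $\theta^*$. By continuity, it takes the value $2c\sigma\epsilon$ in the given neighborhood when $c$ is small. For $c\le1/(4q)$, the coupling fails with probability at most $\epsilon/4$.

In classification, take a nonempty face $\Gamma_{jk}$ and raise the bias of class $j$ by a small multiple of $\epsilon$. By (G2), the label changes with probability at most $\epsilon/4$. Looking inside one box shows that it changes with probability at least $2c\epsilon$. Use the probability of disagreement as the distance. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:break}}
For fixed $a$, the inner supremum in the definition of $\omega_1$ is concave and $K^2$-Lipschitz in $t$. It equals $0$ at $t=0$ and $1$ at $t=1$. So $\omega_1$ is continuous, and for $t<t'$,
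\[
\omega_1(t')\ge\omega_1(t)+\frac{t'-t}{1-t}\big(1-\omega_1(t)\big).
\]
Together with $\omega_1(t)\ge t$, this gives a unique $\epsilon^*\in(0,1/2]$.

The function $\Psi$ is a convex Lipschitz function composed with a smooth map. Its subgradients are the vectors $g=\frac1n\sum_iW_\theta(x_i)^\top\psi_i$, where $\psi_i$ is a subgradient of the norm at $f_\theta(x_i)-\tilde y_i$. Along any solution of \eqref{eq:flow}, $\frac{d}{dt}\Psi=-\norm{\dot\theta}^2$ almost everywhere \citep{davis}. We use the notation $\rho,v,h_i$ from the proof of Theorem~\ref{thm:reg}.

\emph{Parts (a) and (c).} For small $R$ and $\nu$, with probability at least $1-\beta$,
\begin{equation}\label{eq:nsp}
\frac1n\sum_{i\notin S}\norm{h_i}-\frac1n\sum_{i\in S}\norm{h_i}\ge c\rho\qquad\text{for all }\theta\in\Theta .
\end{equation}
In (a), this holds for all admissible $S$ at once. It follows from $\omega_1(\epsilon)<1/2$, $\E\norm{h_\theta}\ge\rho/K$, \eqref{eq:top} and (U), in the same way as \eqref{eq:spread}. In (c), apply (U) to $(1-2\cdot\mathbf 1_{i\in S})\norm{a(x_i)}$. For $a=h_\theta/\rho$, its expectation is at least $(1-2\epsilon)/K$.

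Put $E=\Psi-\Psi(\theta^*)$. The triangle inequality and \eqref{eq:nsp} give $c\rho\le E\le K\rho$ on $\Theta$. Outside $S$ we have $\ip{\psi_i}{h_i}=\norm{h_i}$, and on $S$ we have $\ip{\psi_i}{h_i}\ge-\norm{h_i}$. So every subgradient satisfies $\ip gv\ge c\rho-K\rho^{1+\gamma}$. For small $R$, this gives $\norm g\ge cE^{1-\gamma}$.

While the flow is in $\Theta$ and $E>0$, it follows that
\[
-\frac d{dt}E^\gamma\ge c\norm{\dot\theta},\qquad\dot E\le-cE^{2-2\gamma}.
\]
If $E$ reaches zero in the interior of $\Theta$, the flow stops, since $E$ can decrease no further. The first inequality bounds the length of the path by $Cr^\gamma$. For small $r$, the flow therefore stays in $\Theta$ and converges. The second inequality forces $E\to0$, so the limit has $\rho=0$.

\emph{Part (b).} Since $\omega_1(\epsilon)>1/2$, every neighborhood of $\theta^*$ contains a $\theta_0$ for which the top $\epsilon$ fraction of $\norm{h_{\theta_0}}$ carries more than half of its expectation. By \eqref{eq:top} and (U), with probability tending to one the $\lfloor\epsilon n\rfloor$ largest sample values carry more than half of the sample sum. Let $S$ be these indices, and set $\tilde y_i=f_{\theta_0}(x_i)$ on $S$. Then $\Psi(\theta_0)<\Psi(\theta^*)$. Since $\Psi$ does not increase along the flow,
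\[
\sup_X\norm{h_{\theta(t)}}\ge\Psi(\theta^*)-\Psi(\theta(t))\ge\Psi(\theta^*)-\Psi(\theta_0)>0\qquad\text{for all }t.\tag*{$\square$}
\]

\end{document}
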